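\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wr}{W^{\mathrm{row}}}
\newcommand{\Ws}{W^{\mathrm{syn}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Minimax limits of row ranks in symmetric matrices]{Minimax limits of row-rank homogeneity tests and change-point estimation in large symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

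\begin{document}

\begin{abstract}
Brault, Ouadah, Sansonnet and L\'evy-Leduc look for block boundaries in a random symmetric $n\times n$ matrix after replacing each entry by its rank within its row. We determine the smallest change that any method based on these ranks can detect. The entries are independent up to symmetry, the number of blocks is fixed, their sides are proportional to $n$, and their densities on $[0,1]$ are bounded above and below and H\"older of known order $s\in(0,1]$. The minimax separation rate in $L^2$ is then $n^{-3s/(2s+2)}$ for $s<1/2$, $(n\log n)^{-s}$ for $1/2\le s<3/4$, and $n^{-4s/(4s+1)}$ for $s\ge 3/4$. The same rate governs the location of the boundaries to within a small fixed fraction of $n$. Ranking within rows therefore costs a power of $n$ exactly when $s<3/4$. In that range, the lower bound comes from one explicit pair of densities, which the row ranks cannot tell apart even if both are known. For $s\ge1/2$, the matching test aligns the rows by first-passage percolation.
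\end{abstract}

\keywords{Rank tests, change-point estimation, minimax lower bounds, first-passage percolation, Hi-C data}

\maketitle

\section{Introduction}

Many change-point problems concern a matrix rather than a sequence. In a Hi-C experiment, for example, the entry $(i,j)$ of a symmetric matrix measures how often two genomic loci are in contact, and the boundaries of the blocks seen in this matrix delimit interacting regions, see \citet{dixon}. Such boundaries can be estimated by penalized least squares when the blocks differ in mean, see \citet{bcl}. When little is known about the distribution of the entries, it is natural to work with ranks.

\citet{bosl16}, building on \citet{lun}, rank the entries of each row separately and add up the Wilcoxon or Kruskal--Wallis statistics of the rows. They show that the sum, once centered and normalized, is bounded in probability under homogeneity, and they estimate the boundaries by maximizing it. The consistency of this estimator is studied in \citet{bosl18}. One may try to improve the method with other scores, other weights or another way of combining the rows. All these variants use the same input, the array of row ranks. How far they can go thus depends on the information left in this array.

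When the entries themselves are used, the benchmark is classical. Two samples of size $N$ with $s$-H\"older densities can be distinguished at $L^2$ distance $N^{-2s/(4s+1)}$ and not below, see \citet{ingster}, \citet{aps} and \citet{kbw}; here $N$ is of order $n^2$. The global ranks of a symmetric matrix, in which all entries are compared with each other, are used by \citet{lc}, and \citet{mw} show that they lose no information in a problem of geometry detection. The closest lower bound that we know of is due to \citet{dkn}. They consider tests which see the total order of two pooled samples, and they defeat them by repeating a short pattern which stays invisible until three observations fall in the same copy. These results do not give the rate for row ranks, which provide only a partial order. Two entries are compared directly only if they share an index, but comparisons can be chained because an off-diagonal entry lies in two rows. This partial order appears in the concordant ranking systems of \citet{bd}, and its chains are closely related to the temporal paths of \citet{crrz}.

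In this paper, we find the minimax separation rate of row-rank procedures, up to constants, for a fixed number of blocks with sides proportional to $n$ and $s$-H\"older densities bounded above and below, $0<s\le1$. It is
\begin{equation}\label{eq:rate}
\rho_n=\begin{cases}
n^{-3s/(2s+2)} & \text{if } 0<s<1/2,\\
(n\log n)^{-s} & \text{if } 1/2\le s<3/4,\\
n^{-4s/(4s+1)} & \text{if } 3/4\le s\le 1.
\end{cases}
\end{equation}
For $s\ge3/4$, a suitable use of the row ranks is thus as good, in rate, as the full matrix. For $s<3/4$, every use of them loses a power of $n$. At $s=1/2$, for instance, they need a change of size $(n\log n)^{-1/2}$, whereas $n^{-2/3}$ is enough with the entries or their global ranks.

Our lower bound borrows the repeated pattern of \citet{dkn}. We combine it with a subcritical percolation argument and with the cancellation of at least logarithmically many moments, a device familiar from functional estimation \citep{lns}. Our upper bound for $s\ge1/2$ rests on the description of first-passage percolation on the complete graph by \citet{janson}, whose link with temporal paths is discussed by \citet{crrz}.

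Section~\ref{sec:results} describes the model and states the results. The tests which attain \eqref{eq:rate} are built in Section~\ref{sec:tests}, and Section~\ref{sec:concl} discusses the scope of the results. Sections~\ref{sec:proofs} and~\ref{sec:lemmas} contain the proofs and the lemmas on which they rely.

\section{Limits of homogeneity tests and change-point estimation}\label{sec:results}

Throughout, $\bX=(X_{i,j})_{1\le i,j\le n}$ is symmetric, and its entries with $i\ge j$ are independent and have densities on $[0,1]$. The row ranks are
\[
\bR=\big(R^{(i)}_j\big)_{1\le i,j\le n},\qquad R^{(i)}_j=\sum_{k=1}^n\1_{\{X_{i,k}\le X_{i,j}\}}.
\]
When all entries have the same density, the law of $\bR$ does not depend on that density. We denote it by $\Q_n$. A \emph{row-rank} test or estimator is any function of $\bR$, possibly randomized. The statistic and the estimator of \citet{bosl16} are examples.

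\subsection{A change which the row ranks do not see}

For an integer $k$ and $x\in[0,1]$, let
\begin{equation}\label{eq:psi}
\Psi_k(x)=\frac1k\,\sin^5\vartheta\,\cos(k\vartheta),\qquad\text{where }\vartheta=\arccos(2x-1).
\end{equation}
With $\{\cdot\}$ denoting the fractional part, put $g_{n,k,\eps}(x)=1+\eps\,\Psi_k'(\{128\,nx\})$.

\begin{thm}\label{thm:example}
There are absolute constants $C_0$ and $k_0$ such that the following holds for $n\ge2$, $k\ge k_0$ and $0<\eps\le1/6$. The function $g=g_{n,k,\eps}$ is a density on $[0,1]$ with values in $[1/2,3/2]$, and
\[
\|g-1\|_2\ge\eps/2,\qquad |g(x)-g(y)|\le C_0\,\eps\min(1,nk|x-y|).
\]
If each entry $X_{i,j}$, $i\ge j$, has density $1$ or $g$, in any deterministic arrangement, then the total variation distance between the law of $\bR$ and $\Q_n$ is at most
\begin{equation}\label{eq:tv}
C_0\,n\left(\frac{\eps^2}{k^2}+2^{-k}\right).
\end{equation}
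\end{thm}

Theorem~\ref{thm:example} is proved in Section~\ref{pf:example}. It covers the block diagonal and chessboard arrangements of \citet{bosl16}, and it applies to procedures which know both $g$ and the arrangement. The two terms of \eqref{eq:tv} give the first two regimes of \eqref{eq:rate}.

\subsection{Homogeneity tests}

\subsubsection{Statistical framework}\label{sec:frame}

Fix $s\in(0,1]$, $K>0$, an integer $L\ge1$ and $0<\tau<1/(L+1)$. All four are assumed known. Let $\mathcal H$ be the set of densities $f$ on $[0,1]$ such that
\[
1/2\le f\le2\qquad\text{and}\qquad |f(x)-f(y)|\le K|x-y|^s\quad\text{for all }x,y.
\]
Put $n_0=0$ and $n_{L+1}=n$. A vector of boundaries $\bn=(n_1,\dots,n_L)$ is \emph{admissible} if $n_{\ell+1}-n_\ell\ge\tau n$ for $0\le\ell\le L$. It defines the groups $I_\ell=\{n_\ell+1,\dots,n_{\ell+1}\}$. Given a symmetric array $\bff=(f_{a,b})_{0\le a,b\le L}$ of elements of $\mathcal H$, we write $\P_{\bn,\bff}$ for the law under which $X_{i,j}$ has density $f_{a,b}$ for $(i,j)\in I_a\times I_b$. The size of the change at $n_\ell$ is
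\[
\Delta_\ell(\bff)=\max_{0\le a\le L}\|f_{a,\ell-1}-f_{a,\ell}\|_2 .
\]
By symmetry, the $\Delta_\ell(\bff)$ all vanish if and only if the $f_{a,b}$ are all equal. For a given $\bn$, the minimax risk of row-rank tests $\varphi$ is
\[
\mathcal R_{\bn}(\rho)=\inf_{\varphi}\Big\{\sup_{\bff:\,\max_\ell\Delta_\ell(\bff)=0}\P_{\bn,\bff}(\varphi=1)+\sup_{\bff:\,\max_\ell\Delta_\ell(\bff)\ge\rho}\P_{\bn,\bff}(\varphi=0)\Big\}.
\]
The two-sample problem is the case $L=1$.

\subsubsection{Theoretical results}

\begin{thm}\label{thm:test}
In the framework of Section~\ref{sec:frame}, let $\rho_n$ be given by \eqref{eq:rate}. For every $\alpha\in(0,1)$ there are constants $c_*,C_*>0$ such that, for all large $n$ and all admissible $\bn$,
\[
\mathcal R_{\bn}(c_*\rho_n)\ge1-\alpha\qquad\text{and}\qquad \mathcal R_{\bn}(C_*\rho_n)\le\alpha .
\]
If $1/2\le s<3/4$, then $c_*$ and $C_*$ can be chosen independently of $\alpha$.
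\end{thm}

The two inequalities are proved in Sections~\ref{pf:lower} and~\ref{pf:upper}.

\begin{rem}\label{rem:global}
For $s>1/4$, the classical rate $n^{-4s/(4s+1)}$ is attained by a chi-square type test whose cells are given by empirical quantiles, and hence by a function of the global ranks. The short argument is recalled in Section~\ref{pf:global}. For $1/4<s<3/4$, the whole loss in Theorem~\ref{thm:test} is therefore caused by ranking the rows separately.
\end{rem}

\subsection{Multiple change-point estimation}

Suppose now that $\bn$ is unknown. The best guaranteed probability of locating all boundaries to within $\gamma n$ is
\[
\mathcal S_n(\rho,\gamma)=\sup_{\widehat\bn}\ \inf_{\bn,\bff}\ \P_{\bn,\bff}\Big(\max_{1\le\ell\le L}|\widehat n_\ell-n_\ell|\le\gamma n\Big).
\]
Here $\widehat\bn$ ranges over row-rank estimators, $\bn$ over admissible vectors, and $\bff$ over arrays such that $\min_\ell\Delta_\ell(\bff)\ge\rho$.

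\begin{thm}\label{thm:est}
In the framework of Section~\ref{sec:frame}, for all $\alpha,\gamma\in(0,1)$ there are constants $c_*,C_*>0$ such that, for all large $n$,
\[
\mathcal S_n(c_*\rho_n,\gamma)\le\alpha+\frac{6\gamma}{1-(L+1)\tau}
\qquad\text{and}\qquad \mathcal S_n(C_*\rho_n,\gamma)\ge1-\alpha .
\]
\end{thm}

This theorem is also proved in Sections~\ref{pf:lower} and~\ref{pf:upper}. The term proportional to $\gamma$ accounts for blind guessing.

\section{Row-rank tests attaining the limits}\label{sec:tests}

Both upper bounds reduce to the comparison of two blocks lying in the same rows. Let $A$, $B$, $B'$ be disjoint sets of $2p$ indices each, and let
\[
m=\min\big(p,\lfloor p^{4/(4s+1)}\rfloor\big),
\]
so that $m=p$ for $s\le3/4$. In $A$, choose disjoint subsets $\{o\}$, $V$ and $A_0$ with $|V|=p-1$ and $|A_0|=m$. Split $B$ into halves $B_1,B_2$, and $B'$ into halves $B_1',B_2'$.

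We view the entries as points of the circle $\mathbb R/\mathbb Z$, whose distance is denoted by $d$. For $i\in V$, the $m$ points $X_{i,j}$, $j\in A_0$, are called the \emph{cuts} of row $i$. For an arc $J$ and $r\in\{1,2\}$, let
\[
D^r_i(J)=\#\{j\in B_r:X_{i,j}\in J\}-\#\{j\in B'_r:X_{i,j}\in J\}.
\]

\subsection{Comparisons within rows}

For $s<1/2$ we use
\[
\Wr=\sum_{i\in V}\sum_J D^1_i(J)\,D^2_i(J),
\]
where $J$ runs over the arcs between consecutive cuts of row $i$. This is a function of $\bR$. It measures whether neighboring values in a row tend to come from the same block, like the runs statistic of \citet{ww} and the statistic of \citet{dkn}.

\subsection{Synchronization of the rows}

For $s\ge1/2$, we add the counts of different rows before multiplying them. This requires arcs which are nearly the same in all rows. Arcs starting at equal ranks are typically misaligned by $p^{-1/2}$, which is too much. The symmetry of $\bX$ makes it possible to reduce the misalignment to order $1/p$.

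Consider the complete graph on $\{o\}\cup V$, in which the edge $uv$ can be crossed, instantaneously, at the times $X_{u,v}+\mathbb Z$. Let $T_i(t)$ be the earliest time at which $i\in V$ can be reached by leaving $o$ after time $t$ and crossing edges at increasing times. Let $J_i(t)$ be the arc going from $T_i(t)$ modulo $1$ to the next cut of row $i$. With the starting times $t_j=X_{o,j}$, $j\in A_0$, define
\[
Z^r_j=\sum_{i\in V}D^r_i\big(J_i(t_j)\big),\qquad \Ws=\sum_{j\in A_0}Z^1_jZ^2_j .
\]

This statistic is also a function of $\bR$. Indeed, record the time $z+X_{u,j}$ at the vertex $u$, with $z\in\mathbb Z$, as the pair $(z,j)$. The next crossing of $uv$ occurs at $z'+X_{u,v}$, where $z'=z$ if $R^{(u)}_v>R^{(u)}_j$ and $z'=z+1$ otherwise. Since $X_{u,v}=X_{v,u}$, this time is recorded at $v$ as $(z',u)$. Two times recorded at the same vertex can be compared from the ranks of its row. Hence $\bR$ determines which entry of row $i$ equals $T_i(t_j)$ modulo $1$, and then which entries lie in $J_i(t_j)$. The Bellman--Ford recursion performs this computation in polynomial time.

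\begin{prop}\label{prop}
In the framework of Section~\ref{sec:frame}, assume that $A\subset I_a$, $B\subset I_b$ and $B'\subset I_{b'}$. Consider the test which rejects when
\[
\Wr>\theta p\quad\text{if }s<1/2,\qquad\qquad \Ws>\theta p^2/\sqrt m\quad\text{if }s\ge1/2 .
\]
For every $\alpha\in(0,1)$ there are $\theta$, $\Lambda$ and $p_0$, depending only on $(s,K,\alpha)$, such that for $p\ge p_0$ the probability of rejection is at most $\alpha$ if $f_{a,b}=f_{a,b'}$, and at least $1-\alpha$ if $\|f_{a,b}-f_{a,b'}\|_2\ge\Lambda\rho_p$. If $1/2\le s<3/4$, then $\Lambda$ does not depend on $\alpha$.
\end{prop}

The proof is in Section~\ref{pf:prop}. The logarithm in \eqref{eq:rate} arises there as follows. The random delay $T_i(t)-t$ damps the frequency $\lambda p$ by a factor which is only exponentially small in $\lambda$. When $s<3/4$ we can afford to lose a small power of $p$, and so we can use frequencies up to a small multiple of $p\log p$.

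\section{Conclusion}\label{sec:concl}

In the model of Section~\ref{sec:frame}, a method using the ranks of \citet{bosl16} can reach the detection rate of the full matrix if and only if $s\ge3/4$. Below this smoothness, \eqref{eq:rate} gives the exact order of what remains possible, including the logarithm.

Like the two theorems of \citet{bosl16}, our results concern independent entries without ties, which is an idealization of Hi-C counts. The tests of Section~\ref{sec:tests} are designed to show that the lower bounds are sharp; their constants are not optimized and we make no claim about moderate $n$. We have not treated adaptation to $s$, a growing number of blocks, or the rate of the localization error above the threshold of Theorem~\ref{thm:est}.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute in Section~\ref{pf:example}, depend only on $(s,K)$ in Section~\ref{pf:prop}, and may otherwise depend on $(s,K,L,\tau)$. Lemmas~\ref{lem:order}--\ref{lem:fpp} are stated and proved in Section~\ref{sec:lemmas}.

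\subsection{Proof of Theorem \ref{thm:example}}\label{pf:example}

\emph{Properties of $g$.} Since $dx=-\frac12\sin\vartheta\,d\vartheta$, we have
\[
\Psi_k'(x)=2\sin^4\vartheta\,\sin(k\vartheta)-\frac{10}k\sin^3\vartheta\,\cos\vartheta\,\cos(k\vartheta).
\]
Thus $\Psi_k$ and $\Psi'_k$ vanish at $0$ and $1$, and for $k\ge10$ we have $|\Psi'_k|\le3$ and $|\Psi''_k|\le Ck$. By the Riemann--Lebesgue lemma, $\|\Psi'_k\|_2^2\to\int_0^\pi\sin^9\vartheta\,d\vartheta=256/315$ as $k\to\infty$. The stated properties of $g$ follow. Moreover, for a polynomial $P$ of degree at most $k-7$,
\begin{equation}\label{eq:moments}
\int_0^1\Psi_k(x)P(x)\,dx=\frac1{2k}\int_0^\pi\sin^6\vartheta\;P\Big(\frac{1+\cos\vartheta}2\Big)\cos(k\vartheta)\,d\vartheta=0,
\end{equation}
because the factor in front of $\cos(k\vartheta)$ is a cosine polynomial of degree less than $k$.

\emph{A larger observation.} Divide $[0,1]$ into $128n$ equal cells. Whether $X_{i,j}$ has density $1$ or $g$, its cell is uniformly distributed and independent of its relative location $\{128nX_{i,j}\}$ in the cell. That location has distribution function $x$ or $x+H(x)$, where $H=\eps\Psi_k$ satisfies $h:=\|H\|_\infty\le\eps/k$.

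Call two positions $(i,j)$, $i\ge j$, adjacent if they share an index. This graph has at most $n^2$ vertices and degrees at most $2n$. Keep only the edges joining positions whose entries are in the same cell, and call \emph{clusters} the connected components so obtained. Two entries of a row are either in different cells or in the same cluster. Hence $\bR$ is a function of the following observation: the cell of every entry, and the ordering of the entries within every cluster.

Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the law of this observation from its law for uniform entries. The cells have the same law in both models. Given the cells, the orderings of the clusters are independent in both models, and uniform in the second one. We bound the divergence of each ordering by its $\chi^2$ divergence. By Lemma~\ref{lem:order} and \eqref{eq:moments}, a cluster of size $r$ contributes at most $16\cdot4^rr^4h^4$ if $r\le k-5$, and at most $4^r$ in any case.

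\emph{Counting clusters.} A given position belongs to at most $(8n)^{r-1}$ connected sets of size $r$. Indeed, a rooted spanning tree has at most $4^{r-1}$ plane shapes, and each shape has at most $(2n)^{r-1}$ embeddings. The entries of such a set share a cell with probability $(128n)^{1-r}$. The expected number of clusters of size $r$ is therefore at most $n^216^{1-r}$, and
\[
\mathrm{KL}\le n^2\sum_{r\ge1}16^{1-r}\,4^r\big(16r^4h^4+\1_{\{r>k-5\}}\big)\le Cn^2\big(h^4+4^{-k}\big).
\]
Pinsker's inequality gives \eqref{eq:tv}. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:test} and \ref{thm:est}}\label{pf:lower}

Given $g\in\mathcal H$, take $f_{a,a}=g$ and $f_{a,b}=1$ for $a\ne b$. Then $\Delta_\ell(\bff)=\|g-1\|_2$ for every $\ell$. We claim that there is $c_*>0$ such that, for large $n$, some possibly random $g\in\mathcal H$ with $\|g-1\|_2\ge c_*\rho_n$ has the following property: for every admissible $\bn$, the law of $\bR$, averaged over $g$, is within total variation distance $\alpha$ of $\Q_n$.

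For $s<3/4$, take $g=g_{n,k,\eps}$ with $\eps=c_0(nk)^{-s}$ and $c_0\le\min(1/6,K/C_0)$. Since $\min(1,u)\le u^s$, Theorem~\ref{thm:example} shows that $g\in\mathcal H$.
\begin{itemize}
\item If $s<1/2$, let $k=\lceil n^{(1-2s)/(2s+2)}\rceil$. Then $\eps\ge cc_0\rho_n$, and \eqref{eq:tv} is at most $C_0c_0^2+o(1)$. It suffices to take $c_0$ small.
\item If $1/2\le s<3/4$, let $k=\lceil2\log_2n\rceil$. Then $\eps\ge cc_0\rho_n$, and \eqref{eq:tv} is at most $C_0(k^{-2}+n^{-1})$, which tends to $0$. Here $c_0$ need not depend on $\alpha$.
\end{itemize}
For $s\ge3/4$, we use the mixture of \citet{ingster}. Let $M=\lceil n^{4/(4s+1)}\rceil$, $\eps=c_0M^{-s}$ and $g(x)=1+\eps\,\omega_{\lceil Mx\rceil}\sin(2\pi Mx)$, where the $\omega_j$ are independent uniform signs. For small $c_0$ we have $g\in\mathcal H$, and $\|g-1\|_2=\eps/\sqrt2$. Let $N\le n^2$ be the number of independent entries with density $g$, and let $\omega'$ be an independent copy of $\omega$. The second moment of the likelihood ratio of the mixture, with respect to uniform entries, is
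\[
\E\Big(1+\frac{\eps^2}{2M}\sum_{j=1}^M\omega_j\omega'_j\Big)^N\le\cosh\Big(\frac{N\eps^2}{2M}\Big)^M\le\exp\Big(\frac{n^4\eps^4}{8M}\Big)\le e^{c_0^4/8}.
\]
Taking $c_0$ small proves the claim.

The claim gives $\mathcal R_\bn(c_*\rho_n)\ge1-\alpha$. For estimation, put $\gamma_0=(1-(L+1)\tau)/2$. For large $n$, the vectors $n_\ell=\ell\lceil\tau n\rceil+x$ are admissible for all integers $0\le x\le\gamma_0n$. Restrict $x$ to the multiples of $\lfloor3\gamma n\rfloor$, of which there are at least $\gamma_0/(3\gamma)$. For any estimator, the corresponding events $\{|\widehat n_1-n_1|\le\gamma n\}$ are disjoint. One of them has probability at most $3\gamma/\gamma_0$ under $\Q_n$, hence at most $\alpha+3\gamma/\gamma_0$ under the corresponding $\P_{\bn,\bff}$ for some value of $g$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}

\subsubsection{Reduction}

Apply to all entries the distribution function $F$ of $f_{a,a}$. This does not change $\bR$. The entries indexed by $A\times A$ become uniform. Those indexed by $A\times B$ and $A\times B'$ get the densities $(f_{a,b}/f_{a,a})\circ F^{-1}$ and $(f_{a,b'}/f_{a,a})\circ F^{-1}$, which are at most $4$. Let $\delta$ be the difference of these two densities, extended periodically, and let $\eps=\|\delta\|_2$. Then $\delta$ has integral $0$, it is $s$-H\"older on $(0,1)$ with constant $20K$, and $\eps^2\ge\|f_{a,b}-f_{a,b'}\|_2^2/2$.

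Under the null hypothesis $\delta=0$. To treat the alternative, put $\beta=\frac14\max(3/4-s,0)$ and
\[
M=\begin{cases}p^{3/(2s+2)}&\text{if }s<1/2,\\ \beta p\log p/70&\text{if }1/2\le s<3/4,\\ m&\text{if }s\ge3/4.\end{cases}
\]
Under the alternative, $\eps\ge c\Lambda M^{-s}$. By Lemma~\ref{lem:fourier}, as soon as $\Lambda$ exceeds a constant depending only on $(s,K)$,
\begin{equation}\label{eq:low}
\sum_{|k|\le M}|\widehat\delta(k)|^2\ge\frac{\eps^2}2,\qquad \frac{\|\delta\|_\infty^2}{\eps^2}\le C\eps^{-2/(2s+1)}\le CM^{2/3}.
\end{equation}
As in that lemma, we write $\kappa_m(k)=\int_0^1(1-u)^me^{2\pi\ii ku}\,du$.

\subsubsection{The case $s<1/2$}

Here $m=p\le M$. Write $\Wr=\sum_{i\in V}W_i$; the terms are independent and identically distributed. Given the cuts, $D^1_i(J)$ and $D_i^2(J)$ are independent with mean $p\int_J\delta$. For $0<u<1$, the points $x$ and $x+u$ lie in the same arc with probability $(1-u)^p+u^p$. Therefore
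\[
\E W_i=p^2\iint\delta(x)\delta(x+u)\big\{(1-u)^p+u^p\big\}\,dx\,du=2p^2\sum_{k\in\mathbb Z}|\widehat\delta(k)|^2\operatorname{Re}\kappa_p(k).
\]
This vanishes under the null hypothesis. Under the alternative, \eqref{eq:low} and Lemma~\ref{lem:fourier}(iii) give
\[
\E\Wr\ge cp^4\eps^2/M^2\ge c\Lambda^2p .
\]

We now bound the variance under both hypotheses. The variable $W_i$ depends on $5p$ independent entries. For one of them, $X_{i,j}$, consider the arc which contains it in the partition formed by the cuts other than $X_{i,j}$. Let $N_j$ be the number of entries of row $i$ with column in $B\cup B'$ which lie in this arc. Deleting $X_{i,j}$, whether or not it is a cut, changes $W_i$ by at most $N_j^2$. The length $\lambda$ of the arc satisfies $\P(\lambda>2u)\le2(1-u)^{p-1}$. Given the arc, the other entries counted by $N_j$ fall in it independently, each with probability at most $4\lambda$. Hence $\E N_j^4\le C$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} yields $\Var W_i\le Cp$, so that $\Var\Wr\le Cp^2$. Chebyshev's inequality concludes the proof, with $\theta$ and then $\Lambda$ large enough.

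\subsubsection{The case $s\ge1/2$}

Let $\mathcal G$ be generated by the entries indexed by $A\times A$. Note that the edge times, the starting times $t_j$ and the cuts of the different rows are mutually independent. Put
\[
\eta_i(t)=\int_{J_i(t)}\delta,\qquad\eta(t)=\frac1{p-1}\sum_{i\in V}\eta_i(t),\qquad\sigma=\frac{p^2}{\sqrt m}.
\]
Given $\mathcal G$, the vectors $Z^1$ and $Z^2$ are independent and have the same law. Their mean $\mu$ has coordinates $\mu_j=p(p-1)\eta(t_j)$. Bounding the variance of the contribution of each entry by its second moment, we see that their covariance matrix $\Sigma$ satisfies $0\preceq\Sigma\preceq\Gamma$, where
\[
\Gamma_{j,j'}=8p\sum_{i\in V}|J_i(t_j)\cap J_i(t_{j'})|
\]
and $|\cdot|$ is the length. Thus, with $\|\cdot\|$ the Euclidean or Frobenius norm,
\begin{equation}\label{eq:cond}
\E[\Ws\mid\mathcal G]=\|\mu\|^2,\qquad\Var(\Ws\mid\mathcal G)=\|\Sigma\|^2+2\mu^\top\Sigma\mu\le\|\Gamma\|^2+2\|\Gamma\|\,\|\mu\|^2 .
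\end{equation}

\emph{Step 1: $\E\|\Gamma\|^2\le C\sigma^2$.} Fix $i\in V$ and $j\ne j'$, and let $D=d(T_i(t_j),T_i(t_{j'}))$. The distance $x=d(t_j,t_{j'})$ is uniform on $[0,1/2]$. If $D\le u$ and $x>2u$, then one of the delays $T_i(t_j)-t_j$ and $T_i(t_{j'})-t_{j'}$ differs from $(\log p)/p$ by at least $x/4$. Given the starting times, this has probability at most $C/(px)^2$ by Lemma~\ref{lem:fpp}(i). Integrating over $x>2u+1/p$, we obtain
\[
\P(D\le u)\le C(u+1/p),\qquad u\ge0 .
\]
If the arcs $J=J_i(t_j)$ and $J'=J_i(t_{j'})$ overlap, then one of them has length at least $D$. Hence
\[
|J\cap J'|^2\le|J|^2\1_{\{D\le|J|\}}+|J'|^2\1_{\{D\le|J'|\}}.
\]
Given the edge times and the starting times, $|J|$ exceeds $u$ with probability $(1-u)^m$. It is therefore independent of $D$, and so is $|J'|$. Since $m\le p$, we get $\E|J\cap J'|^2\le Cm^{-3}$. Also $\E|J|^2\le2m^{-2}$. By the Cauchy--Schwarz inequality in the sum over $i$,
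\[
\E\|\Gamma\|^2\le Cp^4\big(m\cdot m^{-2}+m^2\cdot m^{-3}\big)\le C\sigma^2 .
\]

\emph{Step 2: the mean signal.} In this step and the next, we work under the alternative. Averaging $\eta_i(t)$ over the cuts gives $\bar\delta(T_i(t))$, where
\[
\bar\delta(x)=\int_0^1(1-u)^m\delta(x+u)\,du,\qquad\|\bar\delta\|_\infty\le\|\delta\|_\infty/m .
\]
With the delay $\zeta$ of Lemma~\ref{lem:fpp}, the function $\phi(t)=\E\eta(t)=\E\bar\delta(t+\zeta)$ has Fourier coefficients
\[
\widehat\phi(k)=\widehat\delta(k)\,\kappa_m(k)\,\E e^{2\pi\ii k\zeta}.
\]
Let $|k|\le M$ and let $p$ be large. We apply Lemma~\ref{lem:fourier}(iii), and Lemma~\ref{lem:fpp}(ii) with $\lambda=2\pi k/p$. If $s\ge3/4$, they give $|\kappa_m(k)|\ge c/m$ and $|\E e^{2\pi\ii k\zeta}|\ge c$. If $1/2\le s<3/4$, then $0<\beta\le1/16$, and they give $|\kappa_m(k)|\ge c/(m\log^2p)$ and $|\E e^{2\pi\ii k\zeta}|\ge\frac12p^{-\pi\beta/7}$. Since $2\pi/7<1$, in both cases \eqref{eq:low} yields
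\begin{equation}\label{eq:phi}
\|\phi\|_2^2\ge c\,p^{-\beta}\eps^2/m^2 .
\end{equation}

\emph{Step 3: the signal is large with high probability.} The variables
\[
Y=\sum_{j\in A_0}\phi(t_j)\eta(t_j)\qquad\text{and}\qquad Y_0=\sum_{j\in A_0}\phi(t_j)^2
\]
both have mean $m\|\phi\|_2^2$. We have $\E\eta_i(t)^2\le2\|\delta\|_\infty^2/m^2$ for all $i$ and $t$. For $i\ne i'$, the independence of the cuts gives
\[
\Cov\big(\eta_i(t),\eta_{i'}(t')\big)=\Cov\big(\bar\delta(T_i(t)),\bar\delta(T_{i'}(t'))\big).
\]
We use Lemma~\ref{lem:fpp}(iii) when $i\ne i'$ and $d(t,t')>8(\log p)/p$, and the second moment bound otherwise. It follows that
\[
\sup_t\int_0^1\big|\Cov(\eta(t),\eta(t'))\big|\,dt'\le C\,\frac{\|\delta\|_\infty^2}{m^2}\,\frac{\log^2p}p .
\]
The $t_j$ are independent, uniform, and independent of the process $\eta$. Using $2|\phi(t)\phi(t')|\le\phi(t)^2+\phi(t')^2$ and $m\le p$, we deduce that
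\begin{align*}
\Var Y&\le m\int\phi(t)^2\,\E\eta(t)^2\,dt+m^2\iint\big|\phi(t)\phi(t')\Cov(\eta(t),\eta(t'))\big|\,dt\,dt'\\
&\le C\|\phi\|_2^2\,\|\delta\|_\infty^2\,\frac{\log^2p}m .
\end{align*}
The same bound holds for $\Var Y_0\le m\|\phi\|_\infty^2\|\phi\|_2^2$. By \eqref{eq:low}, \eqref{eq:phi} and $M\le m\log p$,
\[
\frac{\Var Y+\Var Y_0}{(m\|\phi\|_2^2)^2}\le Cp^\beta\,\frac{M^{2/3}\log^2p}m\le Cp^\beta m^{-1/3}\log^3p .
\]
This tends to $0$, because $m\ge p^{4/5}/2$ and $\beta\le1/16$. Hence $Y\ge m\|\phi\|_2^2/2$ and $Y_0\le2m\|\phi\|_2^2$ with probability tending to $1$, uniformly over the alternative. On this event, the Cauchy--Schwarz inequality gives $\sum_j\eta(t_j)^2\ge Y^2/Y_0\ge m\|\phi\|_2^2/8$, and therefore
\begin{equation}\label{eq:snr}
\frac{\|\mu\|^2}\sigma\ge c\,\frac{p^{2-\beta}\eps^2}{\sqrt m}\ge\begin{cases}c\Lambda^2&\text{if }s\ge3/4,\\ c\Lambda^2p^{7\beta}(\log p)^{-2s}&\text{if }1/2\le s<3/4.\end{cases}
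\end{equation}

\emph{Step 4: the error probabilities.} Let $\theta\ge1$. By Step 1, the event $\|\Gamma\|^2\le\theta\sigma^2$ has probability at least $1-C/\theta$. On this event, \eqref{eq:cond} and Chebyshev's inequality give
\[
\P(\Ws>\theta\sigma\mid\mathcal G)\le\frac1\theta\ \text{ if }\mu=0,\qquad \P(\Ws\le\theta\sigma\mid\mathcal G)\le\frac5{\sqrt\theta}\ \text{ if }\|\mu\|^2\ge2\theta\sigma .
\]
Choose $\theta$ large in terms of $\alpha$. The right-hand side of \eqref{eq:snr} exceeds $2\theta$ for large $\Lambda$ if $s\ge3/4$. If $1/2\le s<3/4$, it does so for large $p$, with no further condition on $\Lambda$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:test} and \ref{thm:est}}\label{pf:upper}

For Theorem~\ref{thm:test}, let $p=\lfloor\tau n/4\rfloor$. For each $1\le\ell\le L$ and $0\le a\le L$, choose disjoint sets $A\subset I_a$, $B\subset I_{\ell-1}$ and $B'\subset I_\ell$ of size $2p$. Run the test of Proposition~\ref{prop} with error probability $\alpha/\{2L(L+1)\}$, and reject homogeneity if one of these tests rejects. Since $\rho_p\le C\rho_n$, the result follows.

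For Theorem~\ref{thm:est}, fix an integer $Q\ge\max\{2(L+6)/\tau,\,2/\gamma\}$. Divide $\{1,\dots,n\}$ into consecutive intervals $P_1,\dots,P_Q$ of lengths $\lfloor n/Q\rfloor$ or $\lceil n/Q\rceil$, and let $p=\lfloor n/(4Q)\rfloor$. For $1<q<Q$ and $1\le r\le Q$, run the test of Proposition~\ref{prop} with error probability $\alpha/Q^2$, where $A$ consists of the first $2p$ elements of $P_r$, and $B$ and $B'$ of the last $2p$ elements of $P_{q-1}$ and $P_{q+1}$. Say that $q$ is \emph{flagged} if this test rejects for more than $L$ values of $r$.

Let $P_{q_\ell}$ be the interval containing $n_\ell$. Each of the other intervals lies in one group, and each group contains at least $L+4$ of them. If $C_*$ is large enough, the following two statements hold together with probability at least $1-\alpha$.
\begin{itemize}
\item If $|q-q_\ell|\ge2$ for all $\ell$, then $q$ is not flagged. Indeed, $P_{q-1}$ and $P_{q+1}$ lie in the same group, so the tests with $r\notin\{q_1,\dots,q_L\}$ accept.
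\item Each $q_\ell$ is flagged. Indeed, $P_{q_\ell-1}\subset I_{\ell-1}$ and $P_{q_\ell+1}\subset I_\ell$, so the tests with $P_r\subset I_a$ reject when $a$ attains the maximum defining $\Delta_\ell(\bff)$.
\end{itemize}
The flagged indices then form exactly $L$ runs of consecutive integers, and the $\ell$th run starts at some $q\in\{q_\ell-1,q_\ell\}$. Let $\widehat n_\ell$ be the last element of this $P_q$; if the number of runs is not $L$, define $\widehat\bn$ arbitrarily. On the above event, $|\widehat n_\ell-n_\ell|\le\lceil n/Q\rceil\le\gamma n$ for all $\ell$. \qed

\subsection{Proof of Remark \ref{rem:global}}\label{pf:global}

It is enough to compare two blocks. Let $\delta$ be the difference of their densities. Take three disjoint samples of size $N\asymp n^2$ from the first block and two from the second, and let $M=\lceil N^{2/(4s+1)}\rceil$. Cut $[0,1]$ at the empirical quantiles of orders $j/M$ of the first sample. Since $s>1/4$, the ratio $N/M$ grows as a power of $N$. By Chernoff's bound, all cells have length in $[1/(4M),4/M]$ with probability tending to $1$.

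The four remaining samples give two independent vectors $Z^1,Z^2$ of differences of cell counts, which are functions of the global ranks. Given the cells, their inner product satisfies \eqref{eq:cond} with $\Gamma$ equal to $16N/M$ times the identity, so $\|\Gamma\|=16N/\sqrt M$. On each cell $\delta$ differs from its average by at most $CM^{-s}$. Hence $\|\mu\|^2\ge cN^2\|\delta\|_2^2/M\ge c\Lambda^2N/\sqrt M$ when $\|\delta\|_2\ge\Lambda M^{-s}$ and $\Lambda$ is large. We conclude as in Step 4 above. \qed

\section{Technical lemmas}\label{sec:lemmas}

\begin{lem}\label{lem:order}
Let $x+H(x)$ be a continuous distribution function on $[0,1]$, with $H(0)=H(1)=0$, and let $h=\|H\|_\infty$. Let $Y_1,\dots,Y_r$ be independent, each with distribution function $x$ or $x+H(x)$, and write $\P(Y_1<\dots<Y_r)=(1+\eta)/r!$. Then $|\eta|\le2^r$. If $H$ is orthogonal in $L^2[0,1]$ to the polynomials of degree at most $r-2$, then $|\eta|\le4\cdot2^rr^2h^2$.
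\end{lem}

\begin{proof}
Suppose that $a$ variables are uniform and the other $b=r-a$ have distribution function $x+H(x)$. If $ab=0$, then $\eta=0$. Otherwise, the ordering places $b_0,\dots,b_a$ variables of the second kind in the gaps left by the uniform ones. For $0=u_0<u_1<\dots<u_a<u_{a+1}=1$, put $w_j=u_{j+1}-u_j$ and $v_j=H(u_{j+1})-H(u_j)$. Conditioning on the uniform variables gives
\[
1+\eta=\binom ra\,a!\int_{u_1<\dots<u_a}\Phi(w+v)\,du,\qquad\Phi(z)=b!\prod_{j=0}^a\frac{z_j^{b_j}}{b_j!}.
\]
The vectors $w$ and $w+v$ lie in the probability simplex, where $\Phi$ is a multinomial probability. Hence $0\le1+\eta\le2^r$.

On the simplex, $\partial_j\partial_{j'}\Phi$ is $b(b-1)$ times the multinomial probability of the count vector obtained by removing one unit from $b_j$ and one from $b_{j'}$. Each count vector arises from at most two pairs $(j,j')$, so $\sum_{j,j'}|\partial_j\partial_{j'}\Phi|\le2b^2$. Since $|v_j|\le2h$, Taylor's formula gives
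\[
|\Phi(w+v)-\Phi(w)-v\cdot\nabla\Phi(w)|\le4b^2h^2 .
\]
The term $\Phi(w)$ corresponds to $H=0$ and contributes $1$ to $1+\eta$. The linear term has the form $\sum_{j=1}^aH(u_j)P_j(u)$, where the $P_j$ are polynomials of degree at most $b-1$. Integrating $P_j$ over the $a-1$ ordered variables other than $u_j$ gives a polynomial in $u_j$ of degree at most $r-2$. Under the orthogonality assumption, the linear term thus contributes $0$.
\end{proof}

\begin{lem}\label{lem:fourier}
Let $\delta$ be $s$-H\"older on $[0,1]$ with constant $K'$ and integral $0$. Put $\eps=\|\delta\|_2$ and $\widehat\delta(k)=\int_0^1\delta(x)e^{-2\pi\ii kx}dx$. There are $C$ and $\Lambda_0$, depending only on $(s,K')$, and an absolute constant $c>0$, such that:
\begin{enumerate}
\item[(i)] $\|\delta\|_\infty\le C\eps^{2s/(2s+1)}$;
\item[(ii)] if $M\ge1$ and $\eps\ge\Lambda_0M^{-s}$, then $\sum_{|k|\le M}|\widehat\delta(k)|^2\ge\eps^2/2$;
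\item[(iii)] for integers $m\ge2$ and $k$, the real part of $\kappa_m(k)=\int_0^1(1-u)^me^{2\pi\ii ku}du$ is at least $cm/(m+|k|)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\delta$ vanishes somewhere, $D=\|\delta\|_\infty\le K'$. Thus $(D/2K')^{1/s}\le1/2$, and $|\delta|\ge D/2$ on a subinterval of $[0,1]$ of that length. Hence $D^{2+1/s}\le C\eps^2$.

(ii) For $0<u\le1$, the periodic extension of $\delta$ satisfies
\[
2\sum_k|\widehat\delta(k)|^2(1-\cos2\pi ku)=\|\delta(\cdot+u)-\delta\|_2^2\le K'^2u^{2s}+4uD^2 .
\]
For $|k|>M$, the average of $2(1-\cos2\pi ku)$ over $u\in[0,1/M]$ is at least $1$. Using (i) and $1/M\le(\eps/\Lambda_0)^{1/s}$, we get
\[
\sum_{|k|>M}|\widehat\delta(k)|^2\le K'^2\Lambda_0^{-2}\eps^2+C\Lambda_0^{-1/s}\eps^{4s/(2s+1)+1/s}.
\]
The last exponent is at least $2$ and $\eps\le K'$, so the right-hand side is at most $\eps^2/2$ for large $\Lambda_0$.

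(iii) We have $\kappa_m(0)=1/(m+1)$. For $\omega=2\pi k\ne0$, integrate by parts twice and restrict the integral to $u\le1/m$, where $(1-u)^{m-2}\ge1/e$:
\[
\operatorname{Re}\kappa_m(k)=m(m-1)\int_0^1(1-u)^{m-2}\,\frac{1-\cos\omega u}{\omega^2}\,du\ge\frac{m-1}{e\,\omega^2}\Big(1-\frac{\sin(\omega/m)}{\omega/m}\Big).
\]
It remains to use $1-(\sin x)/x\ge c\min(1,x^2)$.
\end{proof}

\begin{lem}\label{lem:fpp}
Let the arrival times $T_i(t)$ be defined as in Section~\ref{sec:tests} from independent uniform edge times on the complete graph with $p$ vertices, and let $w=8(\log p)/p$. For large $p$, the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(i)] The law of $\zeta=T_i(t)-t$ does not depend on $i\in V$ or on $t$, and $\E(p\zeta-\log p)^2\le C$.
\item[(ii)] For all real $\lambda$, $|\E e^{\ii\lambda p\zeta}|\ge e^{-5|\lambda|}-C|\lambda|p^{-1/2}$.
\item[(iii)] If $d(t,t')>w$, $i,i'\in V$, and $\chi$ is measurable and $1$-periodic with $|\chi|\le1$, then
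\[
\big|\Cov\big(\chi(T_i(t)),\chi(T_{i'}(t'))\big)\big|\le C(\log p)^2/p .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) and (ii). Explore the vertices in order of arrival, starting from $T_o(t)=t$. When $u$ is reached, reveal $X_{u,v}$ for all $v$ not yet reached. These entries have not been examined before, so the waiting times $\{X_{u,v}-T_u(t)\}$ are uniform and independent of each other and of the past. This is Dijkstra's algorithm with independent uniform edge lengths. Thus $\zeta$ has the law of the distance between two given vertices for such lengths, and we realize it in this way.

Following \citet{janson}, replace each length $x$ by the exponential length $-\log(1-x)$, and let $\zeta'$ be the new distance. We have $x\le-\log(1-x)\le x/(1-x)$, and the edges of a shortest path for $\zeta$ have length at most $\zeta<1$. Hence $\zeta\le\zeta'\le\zeta/(1-\zeta)$, which gives $0\le\zeta'-\zeta\le\zeta'^2$. With exponential lengths, when $j$ vertices have been reached, the next one is reached after an exponential time of rate $j(p-j)$, and it is chosen uniformly and independently of that time. Therefore $p\zeta'$ has the law of
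\[
S=\sum_{j=1}^NE_j\Big(\frac1j+\frac1{p-j}\Big),\qquad N=\lceil(p-1)U\rceil,
\]
where the $E_j$ are standard exponential, $U$ is uniform on $[0,1]$, and all are independent. Write $H_j$ for the harmonic numbers, with $H_0=0$. Minkowski's inequality gives $\E S^4\le C\log^4p$, and $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ gives $\E e^{S/4}\le e^{H_{p-1}}\le ep$. Consequently,
\begin{equation}\label{eq:tail}
\E(p\zeta'-p\zeta)^2\le C(\log p)^4/p^2,\qquad\P(\zeta>w)\le e/p .
\end{equation}

Next, decompose
\[
S-H_{p-1}=\sum_{j\le N}\frac{E_j-1}j+\sum_{j\le N}\frac{E_j-1}{p-j}+\big(H_N-H_{p-1-N}\big).
\]
The first two terms have bounded second moments. The third is at most $C+\log\frac pN+\log\frac p{p-N}$ in absolute value, so it also has a bounded second moment. With \eqref{eq:tail}, this proves (i).

Let $\xi=\sum_{j\ge1}(E_j-1)/j$. Given $N$, the first term differs from $\xi$ by a centered variable of variance at most $1/N$, and the second term is centered with variance at most $2/(p-N)$. For all $x>0$, both $H_{\lceil x\rceil}-\log x$ and $H_{\lfloor x\rfloor}-\log x$ are within $Cx^{-1/2}$ of Euler's constant. We apply this to $x=(p-1)U$ and $x=(p-1)(1-U)$, and take expectations:
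\[
\E\Big|S-H_{p-1}-\xi-\log\frac U{1-U}\Big|\le Cp^{-1/2}.
\]
The variables $\xi$ and $U$ are independent, and
\[
|\E e^{\ii\lambda\xi}|^2=\prod_{j\ge1}\Big(1+\frac{\lambda^2}{j^2}\Big)^{-1}=\frac{\pi\lambda}{\sinh\pi\lambda}=\E\Big(\frac U{1-U}\Big)^{\ii\lambda}.
\]
The characteristic function of $\xi+\log\frac U{1-U}$ thus has modulus $(\pi\lambda/\sinh\pi\lambda)^{3/2}\ge e^{-3\pi|\lambda|/2}\ge e^{-5|\lambda|}$. With \eqref{eq:tail}, this proves (ii).

(iii) The arcs $J=(t,t+w]$ and $J'=(t',t'+w]$ are disjoint. For an edge $e$, let $Y_e=X_e$ if $X_e\in J$ and $Y_e=\varnothing$ otherwise, and define $Y'_e$ in the same way from $J'$. Independently for each edge, build $Y''_e$ as follows. If $X_e\in J'$, let $Y''_e=X_e$ with probability $1-w$. If $X_e\in J$, let $Y''_e$ be a new uniform point of $J'$ with probability $w$. In all other cases, let $Y''_e=\varnothing$.

Whatever the value of $Y_e$, the variable $Y''_e$ is conditionally a uniform point of $J'$ with probability $w$, and $\varnothing$ otherwise. So $Y''$ is independent of $Y$ and has the law of $Y'$. Moreover, for $x\in J'$,
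\begin{equation}\label{eq:couple}
\P(Y''_e\ne Y'_e\mid Y'_e=x)=\P(Y''_e\ne Y'_e\mid Y''_e=x)=w .
\end{equation}

Let $h=\lceil60\log p\rceil$. Let $\Theta(Y)$ be the earliest arrival time at $i$ along increasing paths from $o$ which have fewer than $h$ edges and all their times in $J$. Set $\Theta(Y)=\infty$ if there is no such path, and $\chi(\infty)=0$. Define $\Theta'$ likewise from $i'$ and $J'$. Optimal paths can be taken self-avoiding, and the expected number of increasing self-avoiding paths from $o$ with $h$ edges and times in $J$ is at most $(pw)^h/h!\le e^{-h}$. By \eqref{eq:tail}, we have $\Theta(Y)=T_i(t)$ and $\Theta'(Y')=T_{i'}(t')$ outside an event of probability $C/p$.

Given $Y'$, choose an optimal path for $\Theta'(Y')$, if there is one. By \eqref{eq:couple}, it has the same times in $Y''$ with probability at least $1-hw$. Hence $\P(\Theta'(Y'')>\Theta'(Y'))\le hw$, and the same holds with $Y'$ and $Y''$ exchanged. The pair $(T_i(t),T_{i'}(t'))$ therefore equals the pair of independent variables $(\Theta(Y),\Theta'(Y''))$ outside an event of probability $C/p+2hw\le C(\log p)^2/p$. This proves (iii).
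\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2018)]{aps}
Arias-Castro, E., B.~Pelletier, and V.~Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30, 448--471.

\bibitem[Baron and Darling(2019)]{bd}
Baron, J.~D. and R.~W.~R. Darling (2019). $K$-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., G.~Lugosi, and P.~Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Brault et~al.(2016)]{bosl16}
Brault, V., S.~Ouadah, L.~Sansonnet, and C.~L\'evy-Leduc (2016). Nonparametric homogeneity tests and multiple change-point estimation for analyzing large Hi-C data matrices. arXiv:1605.03751.

\bibitem[Brault et~al.(2017)]{bcl}
Brault, V., J.~Chiquet, and C.~L\'evy-Leduc (2017). Efficient block boundaries estimation in block-wise constant matrices: an application to HiC data. \emph{Electron. J. Stat.} 11, 1570--1599.

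\bibitem[Brault et~al.(2018)]{bosl18}
Brault, V., S.~Ouadah, L.~Sansonnet, and C.~L\'evy-Leduc (2018). Nonparametric multiple change-point estimation for analyzing large Hi-C data matrices. \emph{J. Multivariate Anal.} 165, 143--165.

\bibitem[Casteigts et~al.(2020)]{crrz}
Casteigts, A., M.~Raskin, M.~Renken, and V.~Zamaraev (2020). Sharp thresholds in random simple temporal graphs. arXiv:2011.03738.

\bibitem[Diakonikolas et~al.(2015)]{dkn}
Diakonikolas, I., D.~M. Kane, and V.~Nikishkin (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. In \emph{Proc. 56th IEEE FOCS}. arXiv:1508.05538.

\bibitem[Dixon et~al.(2012)]{dixon}
Dixon, J.~R. et~al. (2012). Topological domains in mammalian genomes identified by analysis of chromatin interactions. \emph{Nature} 485, 376--380.

\bibitem[Ingster(1987)]{ingster}
Ingster, Yu.~I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.} 31, 333--337.

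\bibitem[Janson(1999)]{janson}
Janson, S. (1999). One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combin. Probab. Comput.} 8, 347--361.

\bibitem[Kim et~al.(2022)]{kbw}
Kim, I., S.~Balakrishnan, and L.~Wasserman (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 225--251.

\bibitem[Lepski et~al.(1999)]{lns}
Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Liao and Cape(2025)]{lc}
Liao, J.~Z. and J.~Cape (2025). Testing for latent structure via the Wilcoxon--Wigner random matrix of normalized rank statistics. arXiv:2512.18924.

\bibitem[Lung-Yut-Fong et~al.(2015)]{lun}
Lung-Yut-Fong, A., C.~L\'evy-Leduc, and O.~Capp\'e (2015). Homogeneity and change-point detection tests for multivariate data using rank statistics. \emph{J. Soc. Fr. Stat.} 156, 133--162.

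\bibitem[Mao and Wee(2026)]{mw}
Mao, C. and T.~L.~H. Wee (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

\bibitem[Wald and Wolfowitz(1940)]{ww}
Wald, A. and J.~Wolfowitz (1940). On a test whether two samples are from the same population. \emph{Ann. Math. Statist.} 11, 147--162.

\end{thebibliography}

\end{document}
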